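\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}\def\T{\mathbb{T}}
\def\cL{\mathcal{L}}\def\bE{\mathbf{E}}\def\rd{\mathrm{d}}\def\ri{\mathrm{i}}\def\rT{\mathrm{T}}
\def\Im{\mathop{\mathrm{Im}}}\def\Re{\mathop{\mathrm{Re}}}

\begin{document}
\title{\bf\Large Entropy Dissipation Breaks in Stochastic Hamiltonian Systems: Generic Absence and a Criterion for Standard Langevin Dynamics on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
The $\chi^2$-divergence of a dissipative stochastic Hamiltonian system from its Maxwell-Boltzmann measure is known, under regularity conditions on the solution, to decrease strictly until equilibrium, with its derivative vanishing only at isolated break times. We ask whether these breaks occur at all. For nonexplosive systems with smooth position-dependent coefficients satisfying the Einstein relation, we remove the regularity conditions, extend the monotonicity to Renyi's relative entropies of all finite positive orders, and prove that a Baire generic potential admits no pre-equilibrium break at a positive time, whatever the initial distribution. For standard Langevin dynamics (constant mass, with damping proportional to it) on a torus of any dimension, we settle the question for every smooth potential: breaks are possible if and only if a nontrivial integer combination of the angles moves as a free Langevin particle, and even then a nonequilibrium solution has at most one. In particular, there are none for Morse potentials. For standard Langevin dynamics on the line, with a potential whose derivatives of order two and higher are bounded and with finite initial $\chi^2$-divergence, a pre-equilibrium break forces the potential to be an entire function.

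\medskip
\noindent\textbf{MSC codes:} 35Q84, 82C31, 60H10, 35H10, 30D15, 94A17.

\medskip
\noindent\textbf{Keywords:} dissipative stochastic Hamiltonian system; Fokker-Planck-Kolmogorov equation; Renyi's relative entropy; strict Lyapunov functional; local equilibrium; entire function.

\section{Introduction}

A damped pendulum stops losing energy at each turning point of its motion. Its energy is strictly decreasing, but it is not a strict Lyapunov function, because its time derivative has zeros. When the pendulum is also driven by thermal noise, the relevant state is a probability distribution, and the energy is replaced with a relative entropy with respect to the invariant measure. Since noise and damping act only on the momentum, the entropy dissipation vanishes at every local equilibrium, that is, whenever the conditional distribution of the momentum given the position is Maxwellian.

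This degeneracy is central to the long-time analysis of dissipative stochastic Hamiltonian (DSH) systems. Desvillettes and Villani \cite{DV} overcame it by showing that solutions are driven away from local equilibria. Hypocoercive methods \cite{HN,Vi} give exponential convergence, and recent work \cite{LL,LLu} gives rates for Renyi's relative entropy. Such estimates concern time intervals or modified functionals, and do not decide whether the entropy derivative can vanish. For linear drifts it can, which leads to the wavy decay discussed by Arnold and Erb \cite{AE}. For example, a weakly damped harmonic oscillator, started at a translate of its Gaussian invariant measure, passes through a local equilibrium whenever its mean momentum is zero.

The closest results to ours are those of Vladimirov, who calls these instants break times and studies them for DSH systems with position-dependent mass, damping and diffusion matrices. Assuming smoothness, positivity and decay properties of the solution, he proves that the pre-equilibrium break times are isolated. He deduces that the Kullback-Leibler relative entropy \cite{V23} and the $\chi^2$-divergence \cite[Theorem 3]{V26} decrease strictly until equilibrium is reached.

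The purpose of the present paper is to show that the set of break times is typically empty, so that the entropy is a strict Lyapunov functional. For nonexplosive systems with arbitrary smooth mass and diffusion matrices, we prove that a Baire generic potential has no pre-equilibrium breaks. Genericity says nothing about a specific potential, such as that of the pendulum. Our main result is therefore an exact criterion, which covers all smooth potentials on a torus when the mass is constant and the damping is proportional to it: breaks are possible precisely when a nontrivial integer combination of the angles does not feel the potential. Thus the noisy pendulum, unlike the deterministic one, has no breaks. We also obtain an explicit obstruction to breaks on the line, for constant mass and damping and potentials with bounded derivatives of order two and higher.

The proofs rest on one observation. At a break time, all time derivatives of the density ratio are polynomials in the momentum, determined by the coefficients of the system and a single function of the position. Bounds on these derivatives constrain each coefficient of each polynomial, and this is an overdetermined set of conditions on the potential. We borrow several devices. The time derivatives are bounded by a variant of the parameter trick for parabolic equations \cite{An}. The reduction to one dimension uses averaged potentials, as in the spectral theory of periodic Schr\"odinger operators \cite{ERT}. The minimum modulus estimate is in the spirit of \cite{Ha}.

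The paper is organised as follows. Section~\ref{sec:sys} specifies the system and proves strict monotonicity without regularity conditions on the solution. Section~\ref{sec:gen} treats generic potentials. Section~\ref{sec:time} bounds the time derivatives for standard Langevin dynamics. Section~\ref{sec:exp} shows that, in one dimension, these bounds make the potential entire if a break occurs, and Section~\ref{sec:per} excludes nonconstant periodic potentials. Section~\ref{sec:tor} establishes the criterion on the torus. Section~\ref{sec:conc} concludes. Appendices~\ref{app:loc} and~\ref{app:min} contain two auxiliary estimates.

\section{Stochastic Hamiltonian Dynamics and Break Times}
\label{sec:sys}

Let $S$ be a product of $n$ copies of $\R$ or $\T:=\R/(2\pi\Z)$. Let $V\in C^\infty(S)$ be bounded below, and let the mass and diffusion matrices $M$, $G$ be smooth positive definite functions on $S$. The damping matrix is given by the Einstein relation $F=\frac\beta2G$, with $\beta>0$. With the Hamiltonian $H(q,p):=V(q)+\frac12p^\rT M(q)^{-1}p$, the state $X_t=(Q_t,P_t)$ obeys
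\begin{equation}
\label{sde}
\dot Q_t=M^{-1}P_t,\qquad
\rd P_t=-(\partial_qH+FM^{-1}P_t)\rd t+\sqrt G\,\rd W_t,
\end{equation}
where $W$ is a standard Wiener process. Its generator is
$$
\cL\varphi=\partial_pH^\rT\partial_q\varphi-\partial_qH^\rT\partial_p\varphi-p^\rT M^{-1}F\partial_p\varphi+\tfrac12\mathrm{Tr}(G\partial_p^2\varphi),
$$
and $e^{t\cL}$ denotes its Markov semigroup. We assume throughout that (\ref{sde}) is nonexplosive and that $e^{-\beta H}$ can be normalised to a probability density function (PDF) $f_*$. The distribution of $X_0$ is arbitrary. The letters $C,c$ denote positive constants which can change from line to line.

The fields $\partial_{p_j}$ and their commutators with the drift span all directions. By H\"ormander's theorem \cite{H67}, $X_t$ has a PDF $f_t$ which is smooth in $(t,q,p)$ for $t>0$. The formal adjoint of $\cL$ in $L^2(f_*)$ is obtained from $\cL$ by reversing the momentum. By the resulting standard time reversal, $f_*$ is invariant, and the ratio $u_t(q,p):=f_t(q,-p)/f_*(q,p)$ satisfies
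\begin{equation}
\label{u}
\partial_tu_t=\cL u_t,\qquad u_t=e^{(t-s)\cL}u_s\quad\text{a.e.},\qquad 0<s<t.
\end{equation}
The second relation also holds for $s=0$ if $X_0$ has a PDF.

Let $\tau\in[0,+\infty]$ be the first time when the distribution of $X_t$ is the invariant one. We call $t>0$ a \emph{break time} if $u_t$ does not depend on $p$. This agrees with the definition in \cite{V26}. At a break time, $u_t=\xi(q)$ is the ratio of the position PDFs, and
\begin{equation}
\label{jets}
\partial_t^ku_t=\cL^k\xi,\qquad k\geq0.
\end{equation}
The function $\xi$ is nonconstant if the break is pre-equilibrium, that is, if $t<\tau$.

Let $\Phi\in C^2(0,+\infty)$ satisfy $\Phi''>0$ and $\Phi(1)=\Phi'(1)=0$, and put $\Phi(0):=\Phi(0+)$. Consider
$$
K_\Phi(t):=\int\Phi(u_t)f_*\,\rd q\,\rd p .
$$
This is the $\chi^2$-divergence $K$ for $\Phi(u)=(u-1)^2$, and the Kullback-Leibler relative entropy for $\Phi(u)=u\ln u-u+1$. Renyi's relative entropy of order $\alpha>0$ is a smooth function, with positive derivative, of the functional $K_\Phi$ with $\Phi''(u)=u^{\alpha-2}$. A standard martingale argument gives the following extension of \cite[Theorem 3]{V26}.

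\begin{thm}
\label{th:mono}
The pre-equilibrium break times are isolated. If $K_\Phi(t_0)<+\infty$ for some $t_0\geq0$, then $K_\Phi$ is strictly decreasing on $[t_0,\tau)$, and
\begin{equation}
\label{neg}
\limsup_{s\to t}\frac{K_\Phi(s)-K_\Phi(t)}{s-t}<0
\end{equation}
at every $t>t_0$ which is not a break time.
\end{thm}

\begin{proof}
At a pre-equilibrium break time, $\partial_pu_t=0$, whereas $\partial_t\partial_pu_t=M^{-1}\nabla\xi$ is nonzero at some point. At that point, $\partial_pu_s\neq0$ for all $s\neq t$ close to $t$. Hence the break is isolated.

By (\ref{u}) and Jensen's inequality, $K_\Phi$ is nonincreasing. The function
$$
\mathcal D(t):=\tfrac12\int_{\{u_t>0\}}\Phi''(u_t)\,\partial_pu_t^\rT G\,\partial_pu_t\,f_*\,\rd q\,\rd p
$$
is lower semicontinuous by Fatou's lemma and vanishes only at break times. Both remaining assertions therefore follow from
\begin{equation}
\label{diss}
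K_\Phi(t)+\int_s^t\mathcal D(r)\rd r\leq K_\Phi(s),\qquad t_0<s<t.
\end{equation}
To prove (\ref{diss}), let $X^*$ be a stationary solution of (\ref{sde}). Then $u_{t-r}(X_r^*)$, $0\leq r\leq t-s$, is a continuous martingale. Approximate $\Phi$ by functions $\Phi_j$ with $\Phi_j(1)=\Phi_j'(1)=0$, where $0\leq\Phi_j''\uparrow\Phi''$ and $\Phi_j''\in C_c(0,+\infty)$. Apply the Ito lemma to $\Phi_j$ of the martingale up to the exit of $X^*$ from a compact set, and Jensen's inequality after that time. Exhausting the phase space gives (\ref{diss}) for $\Phi_j$, and monotone convergence gives it for $\Phi$.
\end{proof}

Under the regularity conditions of \cite{V26}, $K$ is smooth and (\ref{neg}) reads $\dot K(t)<0$. It remains to find out when there are no break times.

\section{Absence of Breaks for Generic Potentials}
\label{sec:gen}

Let $C_b^\infty(S)$ be the Fr\'echet space of smooth functions which are bounded along with all their derivatives.

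\begin{thm}
\label{th:gen}
Fix $S$, $M$, $G$, $\beta$ and a smooth potential $V_0$. There is a dense $G_\delta$ subset of $V_0+C_b^\infty(S)$ such that any system of Section~\ref{sec:sys} with $V$ in this subset has no pre-equilibrium break times, for any initial distribution. For such a system, (\ref{neg}) holds at every $t\in(t_0,\tau)$ whenever $K_\Phi(t_0)<+\infty$.
\end{thm}

\begin{proof}
Let $S_N$, $N\geq1$, be increasing compact sets which cover $S$. Suppose $V$ admits a pre-equilibrium break. Choose $q$ with $\nabla\xi(q)\neq0$, and multiply $\xi$ by a constant so that $\nu:=M(q)^{-1}\nabla\xi(q)$ is a unit vector. By (\ref{jets}) and Lemma~\ref{lem:loc} of Appendix~\ref{app:loc}, there is $N$ such that $q\in S_N$ and
$$
|\cL^k\xi(q,p)|\leq(Nk)^{Nk},\qquad |p|\leq1,\ k\geq1 .
$$
Since $\cL^k\xi(q,\cdot)$ is a polynomial of degree at most $k$, its coefficients are bounded in terms of $k$ and $N$.

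Write $\cL=\cL_1+\cL_0+\cL_{-1}+\cL_{-2}$, where $\cL_j$ changes the degree in $p$ by $j$. These are the kinetic, damping, potential and diffusion parts, and only $\cL_{-1}=-\nabla V^\rT\partial_p$ involves $V$. Put $v:=M(q)^{-1}p$. The component of degree $k$ in $\cL^k\xi$ is $\cL_1^k\xi$, which equals $\xi^{(k)}(q)[v,\ldots,v]$ plus terms with derivatives of $\xi$ of orders $1,\ldots,k-1$. By induction, all the derivatives of $\xi$ at $q$ admit bounds which do not depend on $V$.

The component of degree $k-2$ is affine in $V$. Since $\cL_{-1}\xi=0$, its highest derivative of $V$ comes only from $\cL_1^{k-2}\cL_{-1}\cL_1\xi$ and equals $-V^{(k-1)}(q)[\nu,v,\ldots,v]$. Hence there are constants $C_{r,N}$, independent of $V$, such that
\begin{equation}
\label{bad}
|V^{(r)}(q)[\nu,v,\ldots,v]|\leq C_{r,N}\Big(1+\max_{1\leq j<r}\|V^{(j)}(q)\|\Big),\qquad r\geq2,\ |v|\leq1.
\end{equation}

Let $\mathcal A_N$ be the set of potentials which satisfy (\ref{bad}) for some $q\in S_N$ and some unit vector $\nu$. It is closed by compactness. By Baire's theorem, it suffices to show that it has empty interior. Given a neighbourhood of $V$, fix $r\geq2$ so large that it contains
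$$
V_\omega(q):=V(q)+\omega^{1/2-r}\sum_{j=1}^n\cos(\omega q_j)
$$
for all large integers $\omega$. Suppose $V_\omega$ satisfies (\ref{bad}) for some $(q,\nu)$. Choose $j$ with $|\nu_j|\geq n^{-1/2}$, and let $v$ be the $j$th basis vector. The inequalities of orders $r$ and $r+1$ give
$$
\cos^{(r)}(\omega q_j)=O(\omega^{-1/2}),\qquad \cos^{(r+1)}(\omega q_j)=O(\omega^{-1}).
$$
The squares of the left-hand sides add up to $1$, so $V_\omega\notin\mathcal A_N$ for large $\omega$.
\end{proof}

\section{Time Derivatives for Standard Langevin Dynamics}
\label{sec:time}

From now on, $M$ is constant and $F=\gamma M$ with a constant $\gamma>0$. Replacing $q$, $p$, $V$ with $\sqrt\beta M^{1/2}q$, $\sqrt\beta M^{-1/2}p$, $\beta V$, we obtain $H=V+\frac12|p|^2$, $f_*\propto e^{-H}$ and
\begin{equation}
\label{L}
\cL=p^\rT\partial_q-\nabla V^\rT\partial_p+\gamma(\Delta_p-p^\rT\partial_p).
\end{equation}
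The torus becomes the quotient of $\R^n$ by a lattice, and we lift functions on it to $\R^n$. A \emph{Floquet function} is one which is multiplied by a constant of modulus one under each lattice shift of $q$.

\begin{lem}
\label{lem:time}
Let $V\geq0$ have bounded derivatives of all orders $\geq2$. Suppose that either $\Omega=\R^n$ and $e^{-V}$ is integrable, or $V$ is periodic with a lattice cell $\Omega$ and $\varphi$ is a Floquet function. Then, with the norms taken over $\Omega\times\R^n$,
\begin{equation}
\label{an}
\|\cL^ke^{t\cL}\varphi\|_{L^2(e^{-2H})}\leq C^{k+1}k!\,\|\varphi\|_{L^2(e^{-H})},\qquad k\geq0,
\end{equation}
locally uniformly in $t>0$. In particular, if $\varphi\in L^2(e^{-H})$, then $e^{t\cL}\varphi$ is a real analytic function of $t>0$ with values in $L^2(e^{-2H})$.
\end{lem}

\begin{proof}
The semigroup is contractive in $L^2(e^{-H})$, so by density we can assume that $\varphi\in C_b^\infty$. The derivatives of the stochastic flow with respect to the initial state are bounded on finite time intervals. Also, $|\nabla V|^2\leq CV$, because $V\geq0$ has a bounded Hessian. Hence all derivatives of $U(t):=e^{t\cL}\varphi$ are bounded by polynomials in $H$, which justifies the integrations below.

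Fix $T>0$ and a smooth function $\chi$ on $[0,T]$, equal to $0$ near $0$ and to $1$ near $T$. For small real $\epsilon$, put $\sigma(t):=t+\epsilon\chi(t)$ and $v(t,q,p):=U(\sigma,q,p/\dot\sigma)$. The dilation of the momentum leaves the coefficient of $p^\rT\partial_q$ unchanged:
$$
\partial_tv=p^\rT\partial_qv-\dot\sigma^2\nabla V^\rT\partial_pv+\gamma\dot\sigma^3\Delta_pv-(\gamma\dot\sigma+\ddot\sigma/\dot\sigma)p^\rT\partial_pv .
$$
The functions $v_k:=\frac1{k!}\partial_\epsilon^kv|_{\epsilon=0}$ therefore satisfy
$$
\partial_tv_k=\cL v_k+\sum_{j=1}^k\big(a_j\nabla V^\rT\partial_p+b_j\Delta_p+c_jp^\rT\partial_p\big)v_{k-j},
$$
where $a_j,b_j,c_j$ are functions of time bounded by $C^j$. Moreover, $v_0(0)=\varphi$, $v_k(0)=0$ for $k\geq1$, and $v_k(T)=\cL^kU(T)/k!$.

We use the norm of $L^2(e^{-\kappa H})$, with $\kappa(t):=1+(1+t/T)/16$, and put $[v]^2:=\|\partial_pv\|^2+\|\sqrt{1+H}\,v\|^2$. Integration by parts gives $\|pv\|^2\leq4\|\partial_pv\|^2+2n\|v\|^2$. The Hamiltonian part of $\cL$ is skew-symmetric and $0<\kappa-1\leq\frac18$, so
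$$
\Re\langle\cL v,v\rangle=-\gamma\|\partial_pv\|^2+\gamma(\kappa-1)\Re\langle p^\rT\partial_pv,v\rangle\leq-\tfrac\gamma2\|\partial_pv\|^2+C\|v\|^2 .
$$
Differentiation of the weight contributes $-\dot\kappa\|\sqrt Hv\|^2$. Since $|p|^2+|\nabla V|^2\leq CH$, we obtain
$$
\frac{\rd}{\rd t}\|v_k\|^2+c[v_k]^2\leq C\|v_k\|^2+\sum_{j=1}^kC^j[v_{k-j}][v_k].
$$
Put $e_k^2:=\sup_{[0,T]}\|v_k\|^2+\int_0^T[v_k]^2\rd t$. The Gronwall lemma gives $e_0\leq C\|\varphi\|_{L^2(e^{-H})}$ and $e_k\leq\sum_{j=1}^kC^je_{k-j}$. Hence $e_k\leq(2C)^ke_0$, which implies (\ref{an}) at $t=T$. The constants can be chosen locally uniformly in $T$.
\end{proof}

\section{High-Momentum Expansion at a Break Time}
\label{sec:exp}

In this section and the next, $n=1$. We call $\xi\in C^\infty(\R,\C)$ \emph{admissible} if, for every bounded interval $I$, there is $C$ such that
$$
\int_I\int_\R|\cL^k\xi|^2e^{-p^2}\rd p\,\rd q\leq(C^{k+1}k!)^2,\qquad k\geq0.
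$$
Under the conditions of Lemma~\ref{lem:time}, if $\varphi\in L^2(e^{-H})$ and $e^{t\cL}\varphi$ does not depend on $p$ for some $t>0$, then it is admissible.

Let $\mathcal E$ be the class of entire functions bounded by $e^{C(1+|q|^2)}$ for some $C$. By the Sobolev and Cauchy inequalities, a smooth function $f$ on $\R$ extends to an element of $\mathcal E$ if and only if $\|f^{(k)}\|_{L^2(I)}\leq C_I^{k+1}\sqrt{k!}$ for every bounded interval $I$. A quotient of two elements of $\mathcal E$ which is entire belongs to $\mathcal E$; see \cite{Le}.

For an admissible $\xi$, write $\cL^k\xi/k!=\sum_{j=0}^ka_{kj}(q)p^j$. The coefficient of $p^j$ in an orthonormal Hermite polynomial of degree at most $k$ is bounded by $C^{k+1}/\sqrt{j!}$. Hence
\begin{equation}
\label{akj}
\|a_{kj}\|_{L^2(I)}\leq C^{k+1}/\sqrt{j!}.
\end{equation}
Since $a_{kk}=\xi^{(k)}/k!$, it follows that $\xi\in\mathcal E$.

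Put $z:=tp$ and $y:=q+z$, and regroup the formal series $\sum_kt^k\cL^k\xi/k!$ as $\sum_mp^{-m}w_m(q,y)$. With $D_m:=z\partial_y-m$, we have $\partial_p(p^{-m}w_m)=p^{-m-1}D_mw_m$. The equation $\partial_tu=\cL u$ becomes
\begin{equation}
\label{rec}
\partial_qw_m=\gamma D_{m-1}w_{m-1}+V'(q)D_{m-2}w_{m-2}-\gamma D_{m-2}D_{m-3}w_{m-3},
\end{equation}
where $w_0=\xi(y)$, $w_m(y,y)=0$ for $m\geq1$, and $w_m=0$ for $m<0$. We \emph{define} the smooth functions $w_m$ on $\R^2$ by this recursion, with $z=y-q$. The recursion also has a unique solution in formal power series in $z$. Therefore
\begin{equation}
\label{tay}
\text{the Taylor series of } z\mapsto w_m(q,q+z)\text{ at }0\text{ is }\sum_{j\geq0}a_{m+j,j}(q)z^{m+j}.
\end{equation}

\begin{lem}
\label{lem:entire}
Let $V\in C^\infty(\R)$, and suppose there is a nonconstant admissible $\xi$. Then $V\in\mathcal E$. Moreover, there is $q_0\in\R$ such that the functions $w_m(q_0,\cdot)$ are entire and
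\begin{equation}
\label{wm}
|w_m(q_0,q_0+z)|\leq C^{m+1}|z|^me^{C|z|^2},\qquad z\in\C,\ m\geq0.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: meromorphic extension.} Let $V_1'=V$ and $V_2'=V_1$. The recursion gives $w_1=-\frac\gamma2z^2\xi'$ and
\begin{align*}
w_2={}&-V_1\xi'+(zV(q)+V_1(q))\xi'+\ldots,\\
w_3={}&4\gamma V_2\xi'-2\gamma zV_1\xi'+\tfrac\gamma2z^2(V_1\xi')'\\
&-\gamma\big(\tfrac12z^2V(q)+2zV_1(q)+4V_2(q)\big)\xi'-\tfrac\gamma2\big(z^3V(q)+z^2V_1(q)\big)\xi''+\ldots.
\end{align*}
Here, functions without an argument are evaluated at $y$, and the dots are finite linear combinations of $z^j\xi^{(l)}(y)$ with constant coefficients. Differentiate these identities $k$ times in $y$ at $y=q$, and use (\ref{akj}), (\ref{tay}) and $\xi\in\mathcal E$. The first identity yields $V_1\xi'\in\mathcal E$, and then the second yields $V_2\xi'\in\mathcal E$. Thus $V_2$ is meromorphic in $\C$, with no real poles, and every pole of $V=V_2''$ has order at least three.

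In particular, the functions $w_m$ are real analytic. Summing the squares of (\ref{akj}) with geometric weights shows that, for almost every $q_0\in I$, the bounds $|a_{kj}(q_0)|\leq C^{k+1}/\sqrt{j!}$ hold with a larger constant. For such a point, (\ref{tay}) gives (\ref{wm}).

\emph{Step 2: scaling at a pole.} Let $\widetilde\Omega$ be the universal cover of the complement of the poles of $V$. Integrating (\ref{rec}) from $q_0$, we extend each $w_m$ holomorphically to $\widetilde\Omega\times\C$. By the identity theorem, $w_m(q,y)=0$ for $m\geq1$ whenever $q$ lies over $y$. Thus $w_m(q,y)$ is the integral of the right-hand side of (\ref{rec}) from any lift of $y$ to $q$.

Suppose $V$ has a pole, and translate it to the origin. Then $V(q)\sim bq^{-d}$, with $b\neq0$ and $d\geq3$. After subtracting a constant from $\xi$ and normalising it, we have $\xi(y)\sim y^N$ with $N\geq1$. For $\epsilon>0$, the functions $\epsilon^{md/2-N}w_m(\epsilon q,\epsilon y)$ satisfy (\ref{rec}) with its three coefficients $\gamma$, $V'(q)$, $\gamma$ replaced by
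$$
\gamma\epsilon^{1+d/2},\qquad\epsilon^{1+d}V'(\epsilon q),\qquad\gamma\epsilon^{1+3d/2}.
$$
By induction on $m$, they converge as $\epsilon\to0$, locally uniformly for $q$ in the universal cover of $\C\setminus\{0\}$ and $y\neq0$. By the maximum principle, the convergence extends across $y=0$. The limits $w_m^0$ are therefore entire in $y$, and they solve the recursion for $\gamma=0$, $V=bq^{-d}$, $\xi=y^N$.

They vanish for odd $m$. We claim that, for even $m$, the function $w_m^0$ is a linear combination of $y^jq^{l-j}$, $0\leq j\leq N$, where $l:=N-md/2$. If this holds for $m-2$, then $\partial_qw_m^0$ is a combination of $y^jq^{l-j-1}$, $0\leq j\leq N$. Integration from $y$ to $q$ produces the asserted monomials and multiples of $y^l$ and $y^l\ln(q/y)$. Since the result is entire in $y$, the logarithm is absent, and so is $y^l$ if $l<0$. This proves the claim.

\emph{Step 3: exclusion of the pole.} Every $w_m^0$ has degree at most $N$ in $y$. By (\ref{tay}) for the limiting recursion,
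$$
(p\partial_q+bdq^{-d-1}\partial_p)^{N+1}q^N=0 .
$$
Take a local complex solution of $\ddot x=bdx^{-d-1}$ with energy $E=\frac12\dot x^2+bx^{-d}\neq0$. Then $x^N$ is a polynomial in time of degree at most $N$. Hence $\dot x/x$ is rational, and so are
$$
\ddot x/x=bdx^{-d-2},\qquad(\dot x/x)^2=2Ex^{-2}-2bx^{-d-2}.
$$
Thus $x^2$ is rational. Its $N$th power is a polynomial of degree at most $2N$, so $x^2$ is a polynomial of degree at most two. However, its second derivative is $4E+2b(d-2)x^{-d}$, which is nonconstant because $d\geq3$. This contradiction shows that $V_2$ is entire. Hence $V_2=(V_2\xi')/\xi'\in\mathcal E$, and $V\in\mathcal E$.
\end{proof}

\begin{thm}
\label{th:line}
Let $S=\R$, let $M$, $F$ be constant, and let $V$ have bounded derivatives of all orders $\geq2$. Suppose the initial $\chi^2$-divergence satisfies $0<K(0)<+\infty$. Then $\tau=+\infty$. If $V$ is not the restriction of an entire function of order at most two, then there are no break times.
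\end{thm}

\begin{proof}
By Lemma~\ref{lem:time}, $u_t=e^{t\cL}u_0$ is analytic in $t>0$. If $\tau<+\infty$, then $u_t=1$ for all $t>0$, and hence $u_0=1$, contrary to $K(0)>0$. At a break time, $\xi$ is therefore nonconstant and admissible, and Lemma~\ref{lem:entire} applies.
\end{proof}

For example, there are no breaks for $\sqrt{1+q^2}$, for the double well $\frac12q^2-\ln\cosh(2q)$, or for any nonzero smooth compactly supported perturbation of the harmonic potential.

\section{Periodic Potentials in One Dimension}
\label{sec:per}

Lemma~\ref{lem:entire} does not exclude the pendulum potential $1-\cos q$. To treat periodic entire potentials, we follow complex Hamiltonian trajectories of very high energy, on which damping and noise are negligible. The bound (\ref{wm}) makes $\xi$ close to a polynomial of moderate degree along such a trajectory. We will find one on which $\xi$ varies faster than Markov's inequality allows.

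For a nonzero Floquet function $f\in\mathcal E$ with period $2\pi$, put $A_f(y):=\sup_{\Im q=y}|f(q)|$. By the three lines theorem, $\ln A_f$ is convex, and it is bounded above by $C(1+y^2)$. Together with the Cauchy inequality, this gives
\begin{equation}
\label{slope}
|(\ln A_f)'(y)|\leq C(1+|y|),\qquad A_{f'}(y)\leq C(1+|y|)A_f(y),
\end{equation}
where the first bound refers to the one-sided derivatives.

\begin{lem}
\label{lem:per}
If $V$ is smooth, real, $2\pi$-periodic and nonconstant, then every admissible Floquet function $\xi$ is constant.
\end{lem}

\begin{proof}
Suppose $\xi$ is nonconstant. Then $V,\xi\in\mathcal E$, and (\ref{wm}) holds. We can assume that $V$ has zero mean. Replacing $\xi$ on $\R$ with its complex conjugate if necessary, we can also assume that it has a nonzero Fourier coefficient at a negative frequency. Then $A_{\xi'}(y)\to+\infty$ as $y\to+\infty$. The function $A:=A_V$ is even and satisfies $A(y)\geq ce^{|y|}$, so the slope of $\ln A$ is eventually at least $\frac12$.

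Lemma~\ref{lem:min} of Appendix~\ref{app:min} provides arbitrarily large $h$ such that
\begin{align}
\label{mina}
&|V(q)|\geq cA(h),\quad|\xi'(q)|\geq cA_{\xi'}(h)&&\text{if }\Im q=h,\\
\label{minb}
&|V'(q)|\geq cA(\Im q)&&\text{if }|\Im q|\leq h\text{ and }A(\Im q)\geq e^{-ch}A(h).
\end{align}
Below, $h$ is sufficiently large, and the constants do not depend on it. Define $R>0$ by $A(R)=h^{-14}A(h)$. The bounds on the slope of $\ln A$ give $2/h\leq h-R\leq28\ln h$. Put $B:=hA_{\xi'}(h)\geq1$. By convexity and (\ref{slope}),
\begin{equation}
\label{B}
|\xi(q)|+|\xi'(q)|+|\xi''(q)|\leq CB,\qquad-2\leq\Im q\leq h+1/h.
\end{equation}

\emph{Step 1: a fast trajectory.} For $\mu\in\C$, let $Y(s,\mu)$, $0\leq s\leq R$, solve
$$
Y''=\mu V'(Y),\qquad Y(0)=q_0,\qquad Y'(0)=\ri .
$$
Conservation of energy reads
\begin{equation}
\label{en}
Y'^2=-1+2\mu(V(Y)-V(q_0)).
\end{equation}
Let $\rho$ be the supremum of those $r$ for which all solutions with $|\mu|\leq r$ stay in the strip $|\Im Y|<h$ on $[0,R]$. We claim that
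\begin{equation}
\label{rho}
ch^{10}\leq\rho A(h)\leq Ch^{19}.
\end{equation}
If $|\mu|\leq ch^{-4}/A(R)$, then (\ref{slope}) shows that $Y$ stays within $1/h$ of $q_0+\ri s$. This proves the lower bound. For the upper bound, let $g(s):=\partial_\mu Y(s,0)$. Since $\Im Y<h$ for $|\mu|<\rho$, Carath\'eodory's inequality gives $|g|\leq2h/\rho$. On the other hand, $g''(s)=V'(q_0+\ri s)$. Thus $|g''(R)|\geq cA(R)$ by (\ref{minb}), while $|g'''|\leq Ch^2A(R)$. A second difference at $R$, whose step is a small multiple of $h^{-2}$, yields $\max|g|\geq ch^{-4}A(R)$. This proves (\ref{rho}), and in particular $\rho\leq e^{-h/2}$.

By continuous dependence, all solutions with $|\mu|\leq\rho$ stay in the closed strip. They also satisfy $\Im Y\geq-1$. Indeed, in the zone $|\Im q|\leq4R/5$ we have $\rho(|V|+|V'|)\leq h^Ce^{-R/10}$. Hence $Y=q_0+\ri s+o(1)$ for $s\leq3R/4$. By (\ref{en}), the speed in this zone is at most $2$, so the remaining time $R/4$ is too short for a return to the real axis.

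By the maximality of $\rho$, there are therefore $\mu_1$ with $|\mu_1|=\rho$ and $s_1\in[3R/4,R]$ such that $\Im Y(s_1,\mu_1)=h$. From (\ref{mina}), (\ref{en}) and (\ref{rho}), we have $|Y'(s_1,\mu_1)|\geq ch^5$. The function $\Xi(s):=\xi(Y(s,\mu_1))$ thus satisfies
\begin{equation}
\label{fast}
|\Xi'(s_1)|\geq ch^4B,\qquad|\Xi|\leq CB,\qquad|\Xi''|\leq h^CB\quad\text{on }[0,R].
\end{equation}

\emph{Step 2: stability.} Let $|\mu|\leq\rho$. The vector $\zeta:=(Y',Y'')$ solves the linearised equation, whose matrix
$$
\mathsf A=\begin{bmatrix}0&1\\ \mu V''(Y)&0\end{bmatrix}
$$
has zero trace. We have $\|\mathsf A\|+|\zeta|\leq h^C$. We also have $|\zeta|\geq c$. Indeed, if $|Y'|\leq\frac12$, then $|\mu V(Y)|\geq\frac14$ by (\ref{en}). In view of (\ref{rho}), the bound (\ref{minb}) then applies and gives $|Y''|\geq c$.

Write any other solution of the linearised equation as $\eta=\alpha\zeta+\eta^\perp$, with $\eta^\perp$ orthogonal to $\zeta$ in $\C^2$. The Wronskian $\det(\zeta,\eta)$ is constant, and
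$$
|\eta^\perp|=\frac{|\det(\zeta,\eta)|}{|\zeta|},\qquad
\alpha'=\frac{\zeta^*(\mathsf A+\mathsf A^*)\eta^\perp}{|\zeta|^2}.
$$
Hence all transition matrices of the linearised equation on $[0,R]$ are bounded by $h^C$.

For a continuous path $\omega$ on $[0,1]$ and parameters $\lambda,b,\sigma,z$, consider
\begin{equation}
\label{pert}
x'=v+\sigma\omega,\qquad v'=-\lambda V'(x)-b(v+\sigma\omega),\qquad x(0)=q_0,\quad v(0)=z
\end{equation}
on $[0,1]$. Let $z=\ri s$ with $1\leq s\leq R$. If $\lambda=\mu z^2$ and $b=\sigma=0$, then $x(r)=Y(rs,\mu)$. Now let $\lambda=(1+\delta)\mu z^2$, $|b|,|\sigma|\leq\delta$ and $\|\omega\|_\infty\leq1$. By variation of constants, the maximal deviation $\Delta$ of $(x,v)$ from the unperturbed solution satisfies $\Delta\leq h^C(\delta+\Delta^2)$ as long as $\Delta\leq1/h$. Fix $\delta:=h^{-C_1}$ with $C_1$ large enough. By continuity, $\Delta<1/h$ on the whole interval.

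In view of (\ref{B}), $\xi(x(1))$ is then holomorphic and bounded by $CB$ in the polydisc $|\lambda|\leq(1+\delta)\rho s^2$, $|b|,|\sigma|\leq\delta$. Let $c_{jkl}(z;\omega)$ be its Taylor coefficient at $\lambda^jb^k\sigma^l$. This coefficient is homogeneous of degree $l$ in $\omega$, so for every continuous path,
\begin{equation}
\label{cau}
|c_{jkl}(\ri s;\omega)|\leq CB\big((1+\delta)\rho s^2\big)^{-j}\delta^{-k-l}\|\omega\|_\infty^l.
\end{equation}

\emph{Step 3: removal of damping and noise.} We have the identity
\begin{equation}
\label{id}
w_m(q_0,q_0+z)=z^m\sum_{2j+k+3l=m}\gamma^k(2\gamma)^l\,\bE c_{j,k,2l}(z;W),\qquad z\in\C.
\end{equation}
To see this, take $\omega=W$. For real parameters, $\bE\xi(x(1))$ is smooth, because $V$ and $\xi$ have bounded derivatives on $\R$, and it is even in $\sigma$. By Brownian scaling, its value at
$$
(\lambda,b,\sigma,z)=(t^2,\gamma t,\sqrt{2\gamma t^3},tp)
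$$
is $e^{t\cL}\xi(q_0,p)$. The latter has the asymptotic expansion $\sum_kt^k\cL^k\xi/k!$ as $t\to0+$. Comparison with (\ref{tay}) shows that the two sides of (\ref{id}) have the same Taylor series at $z=0$. The coefficients $c_{jkl}$ are obtained by successive quadratures, so they are entire in $z$ and locally bounded by a multiple of $\|\omega\|_\infty^l$. Both sides of (\ref{id}) are thus entire, and the identity follows.

Let $J:=\lceil h/\delta\rceil$ and
$$
\Psi(z):=\sum_{m=0}^J\mu_1^mw_{2m}(q_0,q_0+z).
$$
Substitute (\ref{id}) with $z=\ri s$, $1\leq s\leq R$. The terms with $k=l=0$ form the Taylor sum of order $J$ for $\xi(Y(s,\mu))$ at $\mu=\mu_1$. By (\ref{cau}), this sum differs from $\Xi(s)$ by at most $CB\delta^{-1}(1+\delta)^{-J}$. Since $\bE\|W\|_\infty^{2l}\leq(CJ)^l$ for $l\leq J$, the other terms are bounded in total by
$$
\frac{CB}\delta\sum_{(k,l)\neq(0,0)}\Big(\frac{\gamma h\rho^{1/2}}\delta\Big)^k\Big(\frac{CJh^3\rho^{3/2}}{\delta^2}\Big)^l\leq h^C\rho^{1/2}B.
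$$
Consequently, $|\Psi(\ri s)-\Xi(s)|\leq e^{-h/5}B$ on $[1,R]$.

\emph{Step 4: Markov's inequality.} By (\ref{wm}) and $\rho\leq e^{-h/2}$, we have $|\Psi(z)|\leq e^{Ch^2}$ for $|z|\leq3h$. A Taylor polynomial of degree $O(h^2)$ therefore approximates $\Psi$ within $e^{-h}$ on $|z|\leq h$. This gives a polynomial $\Pi$ of degree $O(h^2)$ with $|\Pi-\Xi|\leq2e^{-h/5}B$ on $[1,R]$. Markov's inequality,
$$
\max_{[1,R]}|\Pi'|\leq\frac{2(\deg\Pi)^2}{R-1}\max_{[1,R]}|\Pi|,
$$
yields $|\Pi'|\leq Ch^3B$ and then $|\Pi''|\leq Ch^6B$. A backward difference quotient of $\Xi-\Pi$ at $s_1$, with step $e^{-h/10}$, now gives $|\Xi'(s_1)|\leq Ch^3B$. This contradicts (\ref{fast}).
\end{proof}

\section{Criterion for Break Times on the Torus}
\label{sec:tor}

Let $S=\T^n$, with $n$ arbitrary. In the coordinates of (\ref{L}), the frequencies form a lattice $\Lambda$, and $V_k$, $\xi_k$ denote the Fourier coefficients. The flow without potential and noise is the invertible linear map
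$$
\Theta_s(q,p):=(q+a(s)p,\,e^{-\gamma s}p),\qquad a(s):=(1-e^{-\gamma s})/\gamma.
$$
We use the following special case of \cite[Theorem 1.1]{CMPZ}, which extends \cite{DM}. For a fixed $s>0$, the process lifted to $\R^{2n}$ has a transition density $\mathsf p_s$ such that
\begin{equation}
\label{ker}
ce^{-C|x'-\Theta_sx|^2}\leq\mathsf p_s(x,x')\leq Ce^{-c|x'-\Theta_sx|^2},
\end{equation}
and the map $x\mapsto\mathsf p_s(x,\cdot)\in L^1(\R^{2n})$ is uniformly H\"older continuous. The flow used in \cite{CMPZ} differs from $\Theta_s$ by a bounded amount, since $\nabla V$ is bounded.

\begin{lem}
\label{lem:orth}
Let $t$ be a break time, with $u_t=\xi$ possibly constant. Then $u_s$ is bounded for every $s\in(0,t)$, and $k^\rT l=0$ whenever $\xi_k\neq0$ and $V_l\neq0$.
\end{lem}

\begin{proof}
Since $\xi$ is bounded and $u_s\geq0$, the lower bound in (\ref{ker}) and (\ref{u}) show that, for each $s\in(0,t)$, the integrals of $u_s$ over unit balls of $\R^{2n}$ are uniformly bounded. The upper bound then makes every such $u_s$ bounded, and the H\"older estimate makes it uniformly continuous. With $s:=t/2$, we thus have $\xi=e^{s\cL}\varphi$ for a bounded uniformly continuous $\varphi$.

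It suffices to consider a primitive vector $l\in\Lambda$ for which the averaged potential
$$
\overline V(q):=\sum_{j\in\Z}V_{jl}e^{\ri jl^\rT q}
$$
is nonconstant. Choose $\omega\perp l$ with $k^\rT\omega\neq0$ for all $k\in\Lambda\setminus\Z l$. This is possible because only countably many proper subspaces of $l^\perp$ are excluded.

Write the process started at $(q,p+N\omega)$ as $X_r^N+\Theta_r(0,N\omega)$. Then $X^N$ starts at $(q,p)$ and obeys the Langevin equation with the force $-\nabla V(\cdot+Na(r)\omega)$. Let $\overline X=(\overline Q,\overline P)$ start at $(q,p)$ and be driven by the same noise in the potential $\overline V$. Since $a'>0$, a termwise application of the Riemann-Lebesgue lemma gives
$$
\int_0^{s'}\big(\nabla V(\overline Q_r+Na(r)\omega)-\nabla\overline V(\overline Q_r)\big)\rd r\to0,\qquad N\to+\infty,
$$
boundedly for $s'\leq s$. By the Gronwall lemma, $X_s^N\to\overline X_s$ almost surely. Along a subsequence, the translates $\varphi(\cdot+\Theta_s(0,N\omega))$ converge locally uniformly to a bounded function $\overline\varphi$, periodic in $q$. Hence
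\begin{equation}
\label{av}
\xi(q)=\bE\overline\varphi(\overline X_s)\qquad\text{for all }(q,p).
\end{equation}

Fix $k\in\Lambda$, and let the superscript $[k]$ denote the projection onto the frequencies $k+\Z l$. It is an average, against a character, over the translations of the torus which preserve $e^{\ri l^\rT q}$. These translations preserve $\overline V$, so (\ref{av}) also holds for $\xi^{[k]}$ and the bounded function $\overline\varphi^{[k]}$.

The components of $\overline X$ along $l$ and orthogonal to $l$ are independent. Start the orthogonal component at zero and integrate it out. This represents
$$
x\mapsto\xi^{[k]}(xl/|l|)=\sum_{j\in\Z}\xi_{k+jl}\,e^{\ri x(k+jl)^\rT l/|l|}
$$
as the image of a bounded Floquet function under the one-dimensional Langevin semigroup with the nonconstant potential $\overline V(xl/|l|)$. Multiplying the position and time by $|l|$ makes the period $2\pi$ and only changes $\gamma$. By Lemmas~\ref{lem:time} and~\ref{lem:per}, the displayed function is constant. Its frequencies are distinct, so $\xi_k=0$ unless $k^\rT l=0$.
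\end{proof}

We can now prove the main result, which is stated in the original coordinates. Put
$$
\mathcal Z:=\{k\in\Z^n:\ k^\rT M^{-1}\nabla V=0\text{ everywhere in }\T^n\}.
$$
Thus $k\in\mathcal Z$ means that the angle $k^\rT Q_t$ moves as a free Langevin particle.

\begin{thm}
\label{th:main}
Let $S=\T^n$ and $V\in C^\infty(\T^n)$, let $M$ be constant, and let $F=\gamma M$ with a constant $\gamma>0$. Suppose the initial distribution is any probability measure other than the invariant one. Then $\tau=+\infty$, and the following alternative holds.
\begin{enumerate}
\item[(a)] If $\mathcal Z=\{0\}$, there are no break times. Hence, whenever $K_\Phi(t_0)<+\infty$, the strict inequality (\ref{neg}) holds at every $t>t_0$.
\item[(b)] If $\mathcal Z\neq\{0\}$, there is at most one break time. Every $t_1>0$ is a break time for some smooth positive initial PDF $f_0\neq f_*$ with $f_0/f_*$ bounded.
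\end{enumerate}
Case (a) applies if $V$ has an isolated critical point, in particular if it is a Morse function. For $n=1$, it applies to every nonconstant $V$.
\end{thm}

\begin{proof}
Suppose $\tau<+\infty$. Then $u_t=1$ for $t>\tau$, and $u_s$ is bounded for every $s>0$ by Lemma~\ref{lem:orth}. By Lemma~\ref{lem:time}, $u_t=1$ for all $t>0$. Weak continuity at $t=0$ makes the initial distribution invariant, contrary to the assumption.

In the coordinates of (\ref{L}), $\mathcal Z$ is the set of $k\in\Lambda$ which are orthogonal to all frequencies of $V$. For $k\in\mathcal Z$ and $t_1>0$, put
$$
U_k(t,q,p):=\exp\Big(\ri k^\rT\big(q+a(t-t_1)p\big)-\gamma|k|^2\int_{t_1}^ta(r-t_1)^2\rd r\Big).
$$
Since $a'=1-\gamma a$ and $k^\rT\nabla V=0$, this is a bounded solution of $\partial_tU=\cL U$ for $t\geq0$. By the Ito lemma, it evolves under the semigroup.

If $t_1$ is a break time, then Lemma~\ref{lem:orth} gives $\xi=\sum_{k\in\mathcal Z}\xi_ke^{\ri k^\rT q}$, and $\xi$ is nonconstant. This proves (a). It also shows that $u_t=\sum_{k\in\mathcal Z}\xi_kU_k(t)$ for $t>t_1$. This function depends on $p$ because $a(t-t_1)\neq0$, so there is no later break time. Conversely, let $0\neq k\in\mathcal Z$. For small $\epsilon>0$, a constant multiple of $1+\epsilon\Re U_k$ is a positive bounded density ratio with a break at $t_1$. This proves (b).

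Finally, if $0\neq k\in\mathcal Z$, then $V$ is invariant along the direction $M^{-1}k$ in the original coordinates. Hence it has no isolated critical point, and it is constant if $n=1$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The isolated pre-equilibrium breaks allowed by \cite{V23,V26} do not occur for generic potentials, whatever the smooth mass and diffusion matrices of the nonexplosive system. For constant mass and proportional damping on a torus, they require a freely moving angle, and then happen at most once. In the absence of such an angle, the $\chi^2$-divergence and Renyi's relative entropies of finite positive orders are, once finite, strict Lyapunov functionals at all later times. The arguments are qualitative and give no lower bound on the dissipation. We have not obtained an exact criterion for general damping matrices or for Euclidean position spaces. In particular, the case of the quartic oscillator on the line is not decided here.

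\appendix
\section{Local bounds for time derivatives}
\label{app:loc}

\begin{lem}
\label{lem:loc}
In the setting of Section~\ref{sec:sys}, let $u$ be a smooth solution of $\partial_tu=\cL u$. On every compact subset of $(0,+\infty)\times S\times\R^n$, there is $C$ such that $|\partial_t^ku|\leq(Ck)^{Ck}$ for all $k\geq1$.
\end{lem}

\begin{proof}
Let $\mathcal P:=\partial_t-\cL$, and let $\mathcal B_r$, $r\leq3r_0$, be small concentric balls in space-time. The subelliptic estimate \cite[Section 22.2]{H85} provides $\epsilon>0$ such that
$$
\|w\|_{s+\epsilon}+\|\partial_pw\|_{s+\epsilon}\leq C_s(\|\mathcal Pw\|_s+\|w\|_s)
$$
for all $s\in\R$ and $w\in C_c^\infty(\mathcal B_{3r_0})$, where $\|\cdot\|_s$ is the Sobolev norm. Let $\chi,\widetilde\chi$ be cutoffs with $\widetilde\chi=1$ near the support of $\chi$, and with derivatives of order $j$ bounded by $C_j\eta^{-j}$. Then $\mathcal P(\chi u)=[\mathcal P,\chi](\widetilde\chi u)$, and the commutator is a first-order operator which differentiates only in $p$. Hence
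$$
\|\chi u\|_{s+\epsilon}+\|\partial_p(\chi u)\|_{s+\epsilon}\leq C\eta^{-C}\big(\|\widetilde\chi u\|_s+\|\partial_p(\widetilde\chi u)\|_s\big).
$$
Starting from $s=-1$, finitely many such steps and the Sobolev embedding give
$$
\sup_{\mathcal B_r}|\partial_tu|\leq C\eta^{-C}\sup_{\mathcal B_{r+\eta}}|u|,\qquad r_0\leq r<r+\eta\leq2r_0,
$$
with $C$ independent of $u$, $r$, $\eta$. Since $\partial_tu$ is also a solution, this can be applied $k$ times with $\eta=r_0/k$.
\end{proof}

\section{Minimum modulus on horizontal lines}
\label{app:min}

\begin{lem}
\label{lem:min}
Let $V\in\mathcal E$ be $2\pi$-periodic, nonconstant and real on $\R$, with zero mean. Let $\xi\in\mathcal E$ be a nonconstant Floquet function. Then there is $c>0$ such that (\ref{mina}) and (\ref{minb}) hold, with $A=A_V$, for arbitrarily large $h$.
\end{lem}

\begin{proof}
Let $f$ be one of $V$, $V'$, $\xi'$. Its zeros $a$ are counted modulo $2\pi$, with multiplicity. By Jensen's formula, the mean $I_f(y)$ of $\ln|f|$ over the line $\Im q=y$ is convex and piecewise linear, and its slope jumps by the number of zeros on that line. Since $I_f(y)\leq C(1+y^2)$, there are $O(1+y)$ zeros with $|\Im a|\leq y$. The product
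$$
\prod_{\Im a>0}(1-e^{-\ri(q-a)})\prod_{\Im a\leq0}(1-e^{\ri(q-a)})
$$
therefore defines a periodic entire function of finite order. The quotient of $f$ by it is a Floquet function of finite order without zeros, and hence a multiple of $e^{\ri\kappa q}$ with $\kappa$ real. With $\psi(r):=-\ln(1-e^{-r})$, it follows that
\begin{equation}
\label{dev}
\big|\ln|f(q)|-I_f(\Im q)\big|\leq\sum_a\psi(|\Im q-\Im a|).
\end{equation}

Let $\nu(y)$ be the number of zeros of $V'$ with $|\Im a|\leq y$. Then $\nu\geq2$. Since $I_{V'}$ is even, its right derivative at $y\geq0$ is $\nu(y)/2$. As $\nu$ grows at most linearly, there are arbitrarily large $T$ with $\nu(4T)\leq9\nu(T/2)$. For such $T$, put
$$
\ell:=\frac T{8\nu(4T)},\qquad\Sigma(h):=\sum_a\psi\big(\tfrac12|h-\Im a|\big),
$$
where the sum is over the zeros of all three functions. The function $\psi$ is integrable and decays exponentially, so $\int_T^{2T}\Sigma(h)\rd h\leq CT$. Thus $\Sigma\leq2C$ on at least half of $[T,2T]$. The points of this interval within distance $\ell$ of the imaginary part of a zero of $V'$ have total measure at most $T/4$. Choose $h\in[T,2T]$ outside this set, with $\Sigma(h)\leq2C$. Then (\ref{dev}) gives (\ref{mina}).

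For $y\in[h-\ell/2,h]$ and every zero $a$ of $V'$, we have $|y-\Im a|\geq\frac12|h-\Im a|$. By (\ref{dev}), $|V'|$ is comparable to $e^{I_{V'}(y)}$ on the whole line $\Im q=y$. Since $V$ has zero mean on every horizontal line, $A(y)\leq2\pi A_{V'}(y)$. By conjugation symmetry, we obtain $|V'(q)|\geq cA(\Im q)$ for $h-\ell/2\leq|\Im q|\leq h$. Finally,
$$
I_{V'}(h)-I_{V'}(h-\ell/2)\geq\tfrac14\ell\,\nu(T/2)\geq T/288.
$$
In view of (\ref{slope}), for $|y|\leq h-\ell/2$ this gives
$$
A(y)\leq A(h-\ell/2)\leq Che^{-T/288}A(h)<e^{-ch}A(h)
$$
with a small enough $c$. These heights are thus excluded by the condition in (\ref{minb}), which completes the proof.
\end{proof}

\end{document}
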